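\documentclass[letterpaper, 10 pt, journal]{IEEEtran}
\usepackage{amsmath, amssymb}
\usepackage{cite}

\newcommand{\pin}{\mathsf{p}_{\mathsf{i}}}
\newcommand{\pde}{\mathsf{p}_{\mathsf{d}}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\Prob}{\mathbb{P}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\title{Counting Proofs for the Zero-Error Capacity of a\\Bit-Patterned Media Write Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the binary write channel of Iyengar, Siegel and Wolf, which delays its input by a random state in $\{0,\dots,K-1\}$. A four-sentence count shows that the zero-error capacity lies between $1/K$ and $1/2$ whenever the state can follow the path $0101\cdots$. This gives their value $1/2$ for $K=2$ and improves their upper bound for $K>2$. For $K=2$ the count is that of Mazumdar, Barg and Kashyap, less a case distinction. We then extend it to an exact result. If the insertion and deletion probabilities are positive and sum to less than one, the zero-error capacity of the stationary $K$-ary Markov state channel is $\log_2\lambda$, where $\lambda>1$ solves $\lambda^{-2}+\lambda^{-K}=1$.
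\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{write} head that falls out of step with the islands of a bit-patterned medium stores some data bits twice and others not at all. Iyengar, Siegel and Wolf \cite{isw} modeled this by a channel whose state, one of $K$ values, is the current lag of the head. They showed that the zero-error capacity is $\frac12$ for $K=2$, provided the state can alternate \cite[Prop.~5]{isw}, and that it lies between $\frac1K$ and $\frac{K+1}{2K}$ for the $K$-ary Markov state channel \cite[Cor.~6]{isw}. No statement in \cite{isw} is labelled a theorem, and we take this two-part result to be the main one. Its converse passes through the Shannon capacity, a genie-aided decoder, the capacity of an erasure channel with memory, and a minimization over the channel parameters.

Mazumdar et al.\ \cite[Prop.~18]{mbk} independently obtained the value $\frac12$ for the grains channel, a special case with $K=2$. They counted outputs, distinguishing two cases according to the initial state. Theirs is the simplest earlier proof known to us. Nguyen and Armand \cite{na} later sharpened the bounds on the Shannon capacity for $K=2$. For $K>2$ we know of no other proof of the zero-error bounds of \cite{isw}, and of no improvement on them.

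In this paper, both parts of the result are proved by one count, which also lowers $\frac{K+1}{2K}$ to $\frac12$. For $K>2$ this proof is simpler than the known one and gives more. For $K=2$ alone the gain over \cite{mbk} is slight: the idea is theirs, we only drop the case distinction, and we do not claim an essentially simpler proof of that case. Our new contribution is a refinement of the count that closes the gap between the bounds for all $K$, when the insertion and deletion probabilities are positive and sum to less than one.

Section~\ref{sec_model} fixes the model. Section~\ref{sec_markov} gives short proofs of the channel symmetry and the genie-erasure bound of \cite{isw}; nothing later depends on it. Section~\ref{sec_zec} proves the main result, and Section~\ref{sec_kary} derives the exact value for the $K$-ary Markov state channel. We conclude in Section~\ref{sec_conc}.

\section{Write Channel Model} \label{sec_model}
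\subsection{Notation}
Capital letters stand for random variables and lowercase letters for their values, and $X_i^j=(X_i,\dots,X_j)$. A \emph{run} of a binary word is a maximal block of equal consecutive bits. A word $x$ has a \emph{transition} at $i$ if $x_i\ne x_{i-1}$. Throughout, $K\ge2$ is an integer.

\subsection{Model}
The channel maps a binary input $X_1^n$ to the output
\begin{equation} \label{eq_model}
Y_i=X_{i-Z_i},\qquad 1\le i\le n,
\end{equation}
where the states $Z_i\in\{0,\dots,K-1\}$ are independent of the input. The bits $X_j$ with $j\le0$ are the previous contents of the medium, which the encoder does not control.

A state path is \emph{admissible} if it has positive probability. Two inputs are \emph{confusable} if they can produce the same output, possibly along different admissible paths. A \emph{zero-error code} is a set of inputs no two of which are confusable. If $M(n)$ is the largest size of such a code of length $n$, the zero-error capacity \cite{shannon} is
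\[
C_0=\limsup_{n\to\infty}\frac1n\log_2M(n).
\]

\subsubsection{$K$-ary Markov state channel}
In the channel $W(\pin,\pde,K)$ the state is a Markov chain. It moves up by one with probability $\pin$ unless it is at $K-1$, moves down by one with probability $\pde$ unless it is at $0$, and otherwise stays. For $K>2$ this requires $\pin+\pde\le1$. We assume $\pin+\pde>0$ and start the chain in its stationary distribution $\pi$, which satisfies
\begin{equation} \label{eq_balance}
\pi_z\pin=\pi_{z+1}\pde,\qquad 0\le z\le K-2.
\end{equation}

\subsubsection{Binary state channels}
The binary Markov state channel of \cite{isw} is $W(\pin,\pde,2)$. The Bernoulli state channel, whose states are i.i.d.\ with $\Prob\{Z_i=1\}=\p$, is $W(\p,1-\p,2)$.

\section{Markov State Channels} \label{sec_markov}
Let $C(\pin,\pde,K)$ be the limit of $\frac1n\sup I(X_1^n;Y_1^n)$, the supremum being over input distributions. The first proposition contains \cite[Props.~1 and~4]{isw} and their $K$-ary version. Time reversal is already the idea in \cite{isw}. We apply it to the whole block, which removes the chain-rule computation.

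\begin{prop}[Channel symmetry]
$C(\pin,\pde,K)=C(\pde,\pin,K)$.
\end{prop}
\begin{IEEEproof}
For $1\le j\le n$ and $K\le i\le n$, put
\[
\hat X_j=X_{n+1-j},\quad \hat Y_i=Y_{n+K-i},\quad \hat Z_i=K-1-Z_{n+K-i}.
\]
Then $\hat Y_i=\hat X_{i-\hat Z_i}$. By \eqref{eq_balance}, reversing time preserves the law of the states, while $z\mapsto K-1-z$ exchanges $\pin$ and $\pde$. Hence $\sup I(X_1^n;Y_K^n)$ is the same for both channels, and the omitted outputs contribute at most $K-1$ bits.
\end{IEEEproof}

The genie-erasure bound of \cite{isw} needs no coding theorem for erasure channels.

\begin{prop}[Genie-erasure bound]
$C(\pin,\pde,K)\le1-\pde(1-\pi_0)$.
\end{prop}
\begin{IEEEproof}
Whenever $Z_{i+1}=Z_i+1$ we have $Y_{i+1}=Y_i$. By \eqref{eq_balance}, such a step has probability $\pde(1-\pi_0)$. Since the states are independent of the input,
\begin{align*}
I(X_1^n;Y_1^n)&\le I(X_1^n;Y_1^n\mid Z_1^n)\le H(Y_1^n\mid Z_1^n)\\
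&\le n-(n-1)\,\pde(1-\pi_0).
\end{align*}
Dividing by $n$ gives the bound.
\end{IEEEproof}

\section{Zero-Error Capacity} \label{sec_zec}
The following statement applies to any state process, Markov or not.

\begin{thm} \label{thm_main}
If every finite prefix of $0101\cdots$ is admissible for the channel \eqref{eq_model}, then $\frac1K\le C_0\le\frac12$. In particular, $C_0=\frac12$ when $K=2$.
\end{thm}
\begin{IEEEproof}
Along the path $0101\cdots$ the output is $x_1x_1x_3x_3\cdots$. Distinct codewords must give distinct outputs, so $M(n)\le2^{\lceil n/2\rceil}$. If each message bit is written $K$ times, then $Y_{jK}$ is one of $x_{jK-K+1},\dots,x_{jK}$, all of which equal the $j$th message bit. So $M(n)\ge2^{\lfloor n/K\rfloor}$.
\end{IEEEproof}

The hypothesis is the one used in the proof of \cite[Prop.~5]{isw}. It holds when all binary state paths are allowed, for the Bernoulli state channel with $0<\p<1$, and for $W(\pin,\pde,K)$ whenever $\pin,\pde>0$. (If one of these parameters vanishes, the channel is a fixed delay and $C_0=1$.) Since $\frac12<\frac{K+1}{2K}$, Theorem~\ref{thm_main} contains both \cite[Prop.~5]{isw} and \cite[Cor.~6]{isw}. The repetition code is the one used in \cite{isw}, and the output count for $K=2$ is from \cite{mbk}.

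\section{$K$-ary Markov State Channel} \label{sec_kary}
For $K>2$, neither bound of Theorem~\ref{thm_main} is the true value in general.

\begin{thm} \label{thm_exact}
Let $\pin,\pde>0$ and $\pin+\pde<1$. The zero-error capacity of $W(\pin,\pde,K)$ is $\log_2\lambda$, where $\lambda>1$ is the unique positive solution of
\begin{equation} \label{eq_lambda}
\lambda^{-2}+\lambda^{-K}=1.
\end{equation}
More precisely, $\lambda^{n-3K}\le M(n)\le2\lambda^{n+K-1}$ for $n>3K$.
\end{thm}

We assume these conditions on $\pin$ and $\pde$ through the proof. The admissible paths are then exactly those with $|z_{i+1}-z_i|\le1$. In terms of the \emph{read position} $a_i=i-z_i$ (the index process of \cite{isw2}), the output is $y_i=x_{a_i}$, and admissibility means
\begin{equation} \label{eq_adm}
0\le i-a_i\le K-1,\qquad a_{i+1}-a_i\in\{0,1,2\}.
\end{equation}

Both halves of the proof count the same objects. To a binary word $c_0c_1\cdots c_m$ we attach the positions $\sigma_0=1$ and
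\[
\sigma_{k+1}=\begin{cases}\sigma_k+2,& c_{k+1}\ne c_k,\\ \sigma_k+K,& c_{k+1}=c_k.\end{cases}
\]
For $n\ge1$, the word is an \emph{$n$-label} if $\sigma_{m-1}\le n<\sigma_m$. No $n$-label is a proper prefix of another. Let $N(n)$ be the number of $n$-labels with $c_0=0$, and put $N(n)=1$ for $n\le0$. Splitting on $c_1$ gives $N(n)=N(n-2)+N(n-K)$ for $n\ge1$. The inequalities
\begin{equation} \label{eq_count}
\lambda^n\le N(n)\le\lambda^{n+K-1}
\end{equation}
are clear for $1-K\le n\le0$, and follow for all $n\ge1$ by induction, using \eqref{eq_lambda}.

\subsection{Lower bound}
We fix the residues of the transition positions modulo $K$, so that a delay of less than $K$ can be undone. This device is known from shift and timing channels. Our code is the analogue, for transitions at least two apart, of the codes of Kova\v{c}evi\'c and Popovski \cite{kp} and Kova\v{c}evi\'c et al.\ \cite[Thm.~3]{kst}. See \cite{sz,kra} for earlier work on run-length constrained bit-shift channels.

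\begin{prop}[Code construction] \label{prop_lower}
$M(n+3K)\ge N(n)$ for $n\ge1$.
\end{prop}
\begin{IEEEproof}
Encode an $n$-label with $c_0=0$ as follows. Write $K$ zeros. For $k=1,\dots,m$, append $\sigma_k-\sigma_{k-1}$ copies of $c_k$, which adds $\sigma_m-1<n+K$ bits in all. Then repeat $c_m$ until the length is $n+3K$. If two labels first differ at index $k$, their codewords differ at position $K+\sigma_{k-1}$, so there are $N(n)$ codewords. In each of them every run has length at least $2$, the first and last runs have length at least $K$, and the $j$th transition is at a position $\tau_j\equiv2j-1\pmod K$.

By \eqref{eq_adm}, the read position is in the first run at time $K$, is in the last run at time $n+3K$, never moves back, and cannot jump over a run. So $y_K^{n+3K}$ has as many transitions as the codeword, and the $j$th one occurs at the first time $\theta_j$ at which the read position is at least $\tau_j$. Again by \eqref{eq_adm}, $\tau_j\le\theta_j\le\tau_j+K-1$. Thus $\theta_j$ and the known residue of $\tau_j$ determine $\tau_j$, and the codeword is recovered.
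\end{IEEEproof}

\subsection{Upper bound}
The converses of \cite{kp,kst} concern channels that lose no symbols. They do not apply here, because an arbitrary input may have runs of length one, which the channel can delete. We follow Shannon's general plan \cite{shannon} of covering the inputs by classes of mutually confusable words. In Theorem~\ref{thm_main} the class of $x$ was given by $x_1x_3x_5\cdots$, i.e., by cutting $x$ into pairs and ignoring the second bit of each. We now let the pairs grow into longer blocks.

Extend $x_1^n$ by zeros and cut it into blocks from left to right, keeping a counter $r$ that starts at $0$. Block $0$ begins at $s_0=1$. When block $k$ begins at $s_k$, set $c_k=x_{s_k}$ and put the positions $s_k$ and $s_k+1$ in the block, whatever the value of $x_{s_k+1}$. Then examine the following positions $j$ in turn:
\begin{enumerate}
\item[(a)] if $x_j\ne c_k$, begin block $k+1$ at $j$;
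\item[(b)] if $x_j=c_k$ and $r<K-2$, add $j$ to block $k$ and increase $r$ by one;
\item[(c)] if $x_j=c_k$ and $r=K-2$, begin block $k+1$ at $j$ and reset $r$ to $0$.
\end{enumerate}
The \emph{label of $x$} is the unique prefix $c_0\cdots c_m$ of the resulting sequence that is an $n$-label. For $K=2$ the blocks are the pairs used above. For $K=4$, an example is $0100\,|\,10\,|\,01\,|\,0\cdots$, where the $c_k$ are $0,1,0,0$, the $s_k$ are $1,5,7,9$ and the $\sigma_k$ are $1,3,5,9$.

Every block has length at least $2$, and
\begin{equation} \label{eq_block}
x_j=c_k\quad\text{for } s_k\le j<s_{k+1},\ j\ne s_k+1.
\end{equation}
Moreover, $s_k-\sigma_k$ is the value of $r$ just after block $k$ is begun. Indeed, this holds for $k=0$. If it holds for $k$, then $s_{k+1}=\sigma_k+2+r$, where $r$ is the counter value on reaching $s_{k+1}$. This equals $\sigma_{k+1}+r$ in case (a) and $\sigma_{k+1}$ in case (c). Therefore
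\begin{equation} \label{eq_near}
\sigma_k\le s_k\le\sigma_k+K-2.
\end{equation}

\begin{prop}[Confusability] \label{prop_upper}
Two inputs of length $n$ with the same label are confusable. Hence $M(n)\le2N(n)$.
\end{prop}
\begin{IEEEproof}
Let $x$ and $x'$ have the label $c_0\cdots c_m$, with blocks beginning at $s_k$ and $s'_k$ respectively. We let the two inputs meet halfway, at the times
\[
t_k=\left\lfloor\frac{s_k+s'_k+K-2}{2}\right\rfloor,\qquad 0\le k\le m.
\]
By \eqref{eq_near}, $|s_k-s'_k|\le K-2$, and the blocks of $x'$ have length at least $2$. These two facts give, respectively,
\begin{gather}
0\le t_k-s_k\le K-2, \label{eq_delay}\\
2(t_{k+1}-t_k)\ge s_{k+1}-s_k+1. \label{eq_speed}
\end{gather}
Also $t_m\ge\sigma_m>n$. Define $y_i=c_0$ for $1\le i<t_0$ and $y_i=c_k$ for $t_k\le i<t_{k+1}$. This definition is symmetric in $x$ and $x'$, so it suffices to show that $x$ can produce $y_1^n$.

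We first read each block as fast as possible. Put $g_i=1$ for $1\le i<t_0$, and for $t_k\le i<t_{k+1}$ put
\begin{equation} \label{eq_g}
g_i=\min\{\,i,\ s_k+2(i-t_k),\ s_{k+1}-1\,\}.
\end{equation}
On this interval $g_i$ moves in steps of $0$, $1$ or $2$. By \eqref{eq_delay} and \eqref{eq_speed}, it starts at $s_k$ and ends at $s_{k+1}-1$. So all steps of $g$ are $0$, $1$ or $2$. By \eqref{eq_delay}, each term in \eqref{eq_g} is at least $i-(K-2)$, and so is $1$ when $i<t_0$. Thus $0\le i-g_i\le K-2$ throughout.

It remains to avoid the second position of each block. Put $a_i=s_k$ if $g_i=s_k+1$ for some $k$, and $a_i=g_i$ otherwise. Then $a_i$ is nondecreasing, $0\le i-a_i\le K-1$, and $x_{a_i}=y_i$ by \eqref{eq_block}. A step of $a$ could exceed $2$ only if $g_i=s_k+1$ and $g_{i+1}=s_k+3$. But the middle term in \eqref{eq_g} has the parity of $s_k$, so $g_i=s_k+1$ forces $i=s_k+1$ or $s_{k+1}=s_k+2$. In either case
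\[
g_{i+1}\le\min\{i+1,\,s_{k+1}\}\le s_k+2.
\]
Hence $a$ satisfies \eqref{eq_adm}. Since $1\le a_i\le n$ for $i\le n$, only bits of $x_1^n$ are read, and the output is $y_1^n$.

A zero-error code therefore contains at most one input for each of the $2N(n)$ labels.
\end{IEEEproof}

Propositions~\ref{prop_lower} and~\ref{prop_upper}, together with \eqref{eq_count}, prove Theorem~\ref{thm_exact}. Table~\ref{tab_values} compares the result with the bounds of \cite{isw}, which were noted there to be loose for large $K$.

\begin{table}[!ht]
\centering
\caption{Zero-error capacity from Theorem~\ref{thm_exact} and the bounds of \cite[Cor.~6]{isw}}
\label{tab_values}
\begin{tabular}{c|ccccc}
$K$ & 2 & 3 & 4 & 5 & 6\\ \hline
$1/K$ & 0.5 & 0.3333 & 0.25 & 0.2 & 0.1667\\
$C_0$ & 0.5 & 0.4057 & 0.3471 & 0.3063 & 0.2757\\
$(K+1)/(2K)$ & 0.75 & 0.6667 & 0.625 & 0.6 & 0.5833
\end{tabular}
\end{table}

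\begin{cor}[Large state space]
Under the hypotheses of Theorem~\ref{thm_exact}, $C_0\sim(\log_2K)/K$ as $K\to\infty$.
\end{cor}
\begin{IEEEproof}
Fix $\alpha>0$ and let $\mu=K^{\alpha/K}$. Then $\mu^{-K}=K^{-\alpha}$ and $1-\mu^{-2}\sim2\alpha(\ln K)/K$. For large $K$, the sum $\mu^{-2}+\mu^{-K}$ thus exceeds $1$ if $\alpha<1$ and is below $1$ if $\alpha>1$. Since this sum decreases in $\mu$, we have $\lambda>\mu$ in the first case and $\lambda<\mu$ in the second.
\end{IEEEproof}

\section{Conclusions} \label{sec_conc}
We derived the zero-error results of \cite{isw} from a count of the outputs along one state path, as in \cite{mbk}, and obtained the upper bound $\frac12$ for every $K$ whenever that path is admissible. Replacing pairs of bits by blocks of variable length made the count exact for the $K$-ary Markov state channel with $\pin,\pde>0$ and $\pin+\pde<1$. When $K>2$ and the two positive probabilities sum to one, the state cannot rest at an interior value, and the paths in Proposition~\ref{prop_upper} need not be admissible. Theorem~\ref{thm_main} and the code of Proposition~\ref{prop_lower} still give $\log_2\lambda\le C_0\le\frac12$ in that case, and we leave the exact value open.

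\end{document}
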